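# SHARP INERTIA CONDITIONS FOR A PROJECTION AND CONTRACTION METHOD FOR BILEVEL SPLIT VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial projection and contraction method of Ugwunnadi, Izuchukwu, Jolaoso, Okeke and Aremu under their assumptions on the operators. Their convergence theorem truncates the inertial term at a level $c_n=o(b_n)$, where $b_n$ is the upper-level stepsize. For averaging weights $a_n\in[a,1)$ with $b_n/(1-a_n)\to0$, we find an explicit threshold $\theta_*$ such that the method converges strongly without truncation for arbitrary inertial coefficients in $[0,\theta_*]$. For coefficients bounded by any $\theta<1/(1-a)$, the condition $c_n=o(\sqrt{b_n})$ suffices. A problem in $\mathbb R^3$ shows that neither the threshold nor the square root can be improved. For $\theta_*<\theta<1/(1-a)$, we obtain a necessary and sufficient condition on $\{c_n\}$, provided that $c_{n+1}/c_n\to1$ and $b_n=O(c_n)$.

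**Keywords.** Bilevel split variational inequality problem; Generalized demimetric mapping; Inertial extrapolation; Projection and contraction method; Strong convergence.

## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $C\subset H_1$ is nonempty, closed and convex, and $B:H_1\to H_2$ is bounded and linear. Given $A,F:H_1\to H_1$ and $S:H_2\to H_2$, put
$$VI(C,A):=\{z\in C:\langle Az,x-z\rangle\ge0\ \ \forall x\in C\},\qquad \Gamma:=\{z\in VI(C,A):Bz\in Fix(S)\}.$$
We consider the bilevel split variational inequality problem (BSVIP)
$$\text{find }x^*\in\Gamma\text{ such that }\langle Fx^*,z-x^*\rangle\ge0,\quad\forall z\in\Gamma.\tag{1.1}$$
Its lower level includes the split variational inequality problem of Censor, Gibali and Reich [1].

Ugwunnadi et al. [2] approached (1.1) by combining the projection and contraction method of He [3] and Sun [4], a hybrid steepest descent step [5], and inertial extrapolation [6]. Their scheme has the form
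$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ u_n=T_ny_n,\\ x_{n+1}=a_nx_n+(1-a_n)u_n-b_n\sigma Fu_n,\end{cases}\tag{1.2}$$
where $T_n$ is a projection and contraction step followed by a step for the split constraint. Their main result [2, Theorem 3.1] asserts strong convergence under the truncation rule
$$0\le\theta_n\le\theta<1,\qquad\theta_n\|x_n-x_{n-1}\|\le c_n,\qquad c_n=o(b_n).\tag{1.3}$$
This rule is standard; see, e.g., [7, 8]. It reduces the inertial term to an error that is negligible beside the vanishing upper-level step. Later papers on bilevel split problems, such as [9, 10], enlarge the class of constraints. We keep the problem and the method, and ask how much of (1.3) is needed.

More is known about inertia when only weak convergence is sought. Alvarez and Attouch [11] proved weak convergence of the inertial proximal method when $\theta<1$ and $\sum\theta_n\|x_n-x_{n-1}\|^2<\infty$, and when $\{\theta_n\}$ is nondecreasing and $\theta<1/3$. Attouch and Cabot [12] treated variable inertia and relaxation. For constant inertia $\theta$ and relaxation $\rho$, their condition is
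$$\theta(1+\theta)<\gamma(1-\theta)^2,\qquad\gamma=(2-\rho)/\rho.\tag{1.4}$$
See also [13] for quasi-nonexpansive mappings. Shehu, Iyiola and Reich [14] observed that averaging with $x_n$ allows inertial coefficients up to $1$ in a weakly convergent subgradient extragradient method. Strong convergence without (1.3), under a priori restrictions on the inertial coefficients, was obtained for other schemes by Maingé [15] and by Jolaoso, Shehu and Yao [16].

Our results involve the following condition:
$$\text{for each }\varepsilon>0\text{ there is }N\text{ such that}\quad\sum_{i=j}^nc_i^2\le\varepsilon\Big(1+\sum_{i=j}^nb_i\Big),\quad\forall n\ge j\ge N.\tag{1.5}$$
It holds if $c_n=o(\sqrt{b_n})$, and also if $\sum c_n^2<\infty$. Let $a\le a_n<1$, $b_n/(1-a_n)\to0$ and $0\le\theta_n\le\theta<1/(1-a)$. Under the operator assumptions of [2], and with $\theta_*$ given by (3.2), we prove the following.

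1. If $\theta\le\theta_*$, the method converges strongly without truncation. Equality is allowed, and $\{\theta_n\}$ need not be monotone or convergent.
2. For every $\theta<1/(1-a)$, and hence for every $\theta<1$, condition (1.5) can replace $c_n=o(b_n)$.
3. If $\theta>\theta_*$, the untruncated method can diverge. If also $c_{n+1}/c_n\to1$ and $b_n=O(c_n)$, then (1.5) is necessary for a convergence guarantee.

For $a=0$, the inequality $\theta<\theta_*$ has the known form (1.4). To our knowledge, strong convergence on the whole closed range $[0,\theta_*]$, the square-root rule above the threshold, and its converse are new. The restriction $b_n/(1-a_n)\to0$ is not stated in [2]. However, the proof there uses the stronger property $\limsup a_n<1$, and Example 4.2 shows that some such restriction is needed.

## 2. Preliminaries

We write $[r]_+=\max\{r,0\}$ and $[r]_-=\max\{-r,0\}$. The metric projection $P_C$ satisfies $\langle x-P_Cx,y-P_Cx\rangle\le0$ for all $y\in C$. A mapping $T$ on a real Hilbert space is

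(a) *$\beta$-strongly monotone*, with $\beta>0$, if $\langle Tx-Ty,x-y\rangle\ge\beta\|x-y\|^2$ for all $x,y$;

(b) *pseudomonotone* if $\langle Tx,y-x\rangle\ge0$ implies $\langle Ty,y-x\rangle\ge0$;

(c) *$\kappa$-generalized demimetric* if $Fix(T)\neq\emptyset$ and $\|x-Tx\|^2\le\kappa\langle x-p,x-Tx\rangle$ for all $x$ and all $p\in Fix(T)$.

In case (c), $Fix(T)$ is closed and convex [18]. We call $I-T$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x=Tx$.

**Lemma 2.1** ([19]). *If $A$ is continuous and pseudomonotone, then a point $z\in C$ belongs to $VI(C,A)$ if and only if $\langle Ax,x-z\rangle\ge0$ for all $x\in C$.*

**Lemma 2.2.** *Let $b_n>0$, $\sum b_n=\infty$, and let (1.5) hold. Suppose that $V_n\ge0$ and, for all large $n$,*
$$V_{n+1}\le V_n+r_n(\varepsilon-V_{n+1})+Mc_n^2,\qquad r_n\ge\sigma'b_n,$$
*where $\varepsilon,M,\sigma'>0$. Then $\limsup V_n\le\varepsilon$.*

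*Proof.* Fix $\varepsilon'>0$. Choose $N$ such that the recursion holds from $N$ on and $M\sum_{i=j}^nc_i^2\le\varepsilon'(1+\frac{\sigma'}2\sum_{i=j}^nb_i)$ for $n\ge j\ge N$. If $V_{i+1}>\varepsilon+\varepsilon'$ for $j\le i\le n$, then
$$V_{n+1}\le V_j+\varepsilon'-\frac{\sigma'\varepsilon'}2\sum_{i=j}^nb_i.$$
Since $\sum b_i=\infty$, some $j_0\ge N$ satisfies $V_{j_0}\le\varepsilon+\varepsilon'$. If $n\ge j_0$ and $V_{n+1}>\varepsilon+\varepsilon'$, apply the inequality with the last $j\le n$ for which $V_j\le\varepsilon+\varepsilon'$. This gives $V_{n+1}\le\varepsilon+2\varepsilon'$. □

## 3. Main Results

Conditions (A1)–(A5) below are the hypotheses of [2] on the problem.

**Assumption 3.1.**

(A1) $\Gamma\ne\emptyset$.

(A2) $A$ is pseudomonotone and $K$-Lipschitz continuous on $H_1$.

(A3) If $\{z_n\}\subset C$ and $z_n\rightharpoonup z$, then $\|Az\|\le\liminf\|Az_n\|$.

(A4) $F$ is $\beta$-strongly monotone and $L$-Lipschitz continuous on $H_1$.

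(A5) $B\ne0$, $S$ is $\kappa$-generalized demimetric with $\kappa>0$, and $I-S$ is demiclosed at zero.

(A6) The constants satisfy $\alpha,\lambda\in(0,2)$, $\mu\in(0,1)$, $\tau_1,\sigma>0$, $a\in[0,1)$ and $0<\theta<1/(1-a)$. The sequences satisfy $a_n\in[0,1)$, $a_n\ge a$ for all large $n$, $b_n\in(0,1)$, $c_n\in(0,+\infty]$, and
$$\inf_n\lambda_n>0,\qquad\lambda_n\kappa\|B\|^2\le\lambda,\qquad\sum_nb_n=\infty,\qquad\frac{b_n}{1-a_n}\to0.$$

The set $\Gamma$ is closed and convex, and $P_\Gamma(I-sF)$ is a contraction for small $s>0$. Hence (1.1) has a unique solution $x^*$. Put
$$\gamma:=\Big(\frac{\alpha}{2-\alpha}+\frac{\lambda}{2-\lambda}\Big)^{-1},\qquad t:=1-a,\qquad\omega:=t\theta\in(0,1),\qquad k:=\frac{t}{1-\omega}.\tag{3.1}$$
Note that $1+k\theta=1/(1-\omega)$ and $t(1+k\theta)=k$. The function
$$\Phi(r):=\gamma(1-r)^2-(1+r)(r-a)$$
is strictly decreasing on $[0,1]$, with $\Phi(a)>0>\Phi(1)$. Solving $\Phi(r)=0$ shows that $\Phi(\omega)\ge0$ if and only if $\theta\le\theta_*$, where
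$$\theta_*:=\frac{2(\gamma+a)}{(1-a)\Big(2\gamma+1-a+\sqrt{(1+a)^2+8\gamma(1-a)}\Big)}\in\Big(\frac a{1-a},\frac1{1-a}\Big).\tag{3.2}$$

The following iteration is that of [2]. The choice $c_n=+\infty$ means that there is no truncation.

**Algorithm 3.1.** Take $x_0,x_1\in H_1$. For $n\ge1$, perform the following steps.

**Step 1.** Let $\bar\theta_n=\min\{\theta,c_n/\|x_n-x_{n-1}\|\}$, with $\bar\theta_n=\theta$ if $x_n=x_{n-1}$. Pick any $\theta_n\in[0,\bar\theta_n]$.

**Step 2.** Put
$$y_n=x_n+\theta_n(x_n-x_{n-1}),\qquad w_n=P_C(y_n-\tau_nAy_n),$$
and $\tau_{n+1}=\min\{\tau_n,\mu\|y_n-w_n\|/\|Ay_n-Aw_n\|\}$, with $\tau_{n+1}=\tau_n$ if $Ay_n=Aw_n$.

**Step 3.** Put
$$d_n=y_n-w_n-\tau_n(Ay_n-Aw_n),\qquad v_n=y_n-\alpha\eta_nd_n,$$
where $\eta_n=\langle y_n-w_n,d_n\rangle/\|d_n\|^2$, with $\eta_n=0$ if $d_n=0$.

**Step 4.** Put
$$u_n=v_n-\lambda_nB^*(I-S)Bv_n,\qquad x_{n+1}=a_nx_n+(1-a_n)u_n-b_n\sigma Fu_n.$$

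In Lemmas 3.1–3.4, the sequences are generated by Algorithm 3.1 and Assumption 3.1 is in force. The first lemma follows the arguments of [2], keeping track of the constant $\gamma$.

**Lemma 3.1.**

(i) *For all large $n$, $\|u_n-x^*\|^2\le\|y_n-x^*\|^2-\gamma\|u_n-y_n\|^2$.*

(ii) *If $y_{n_j}\rightharpoonup z$ and $u_{n_j}-y_{n_j}\to0$, then $z\in\Gamma$.*

*Proof.* The sequence $\{\tau_n\}$ is nonincreasing and bounded below by $\min\{\tau_1,\mu/K\}$, so $\tau_n/\tau_{n+1}\to1$. With $\mu'=(1+\mu)/2$, we therefore have $\tau_n\|Ay_n-Aw_n\|\le\mu'\|y_n-w_n\|$ for large $n$. For such $n$,
$$\langle y_n-w_n,d_n\rangle\ge(1-\mu')\|y_n-w_n\|^2,\qquad\|d_n\|\le(1+\mu')\|y_n-w_n\|.$$
Thus $\eta_n\ge0$ and
$$\|v_n-y_n\|\ge\alpha\frac{1-\mu'}{1+\mu'}\|y_n-w_n\|.\tag{3.3}$$
The projection inequality gives
$$\langle d_n,x-w_n\rangle\le\tau_n\langle Aw_n,x-w_n\rangle,\quad\forall x\in C.\tag{3.4}$$
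For $x=x^*$, the right side is nonpositive by Lemma 2.1. Hence $\langle d_n,y_n-x^*\rangle\ge\eta_n\|d_n\|^2$, and
$$\|v_n-x^*\|^2\le\|y_n-x^*\|^2-\frac{2-\alpha}\alpha\|v_n-y_n\|^2.$$
Let $P_n=\frac{\lambda_n}\kappa\|(I-S)Bv_n\|^2$. By (A5) and (A6), $\langle v_n-x^*,v_n-u_n\rangle\ge P_n$ and $\|u_n-v_n\|^2\le\lambda P_n$. Therefore
$$\|u_n-x^*\|^2\le\|y_n-x^*\|^2-\frac{2-\alpha}\alpha\|v_n-y_n\|^2-(2-\lambda)P_n.\tag{3.5}$$
By the Cauchy–Schwarz inequality,
$$\gamma\|u_n-y_n\|^2\le\frac{2-\alpha}\alpha\|v_n-y_n\|^2+\frac{2-\lambda}\lambda\|u_n-v_n\|^2,$$
and (i) follows.

For (ii), all limits are taken along the given subsequence. By (3.5) and (3.3), $v_n-y_n$, $P_n$, $y_n-w_n$ and $d_n$ tend to zero. Thus $w_n\rightharpoonup z\in C$, and demiclosedness gives $Bz\in Fix(S)$. If $Az=0$, we are done. Otherwise, $\liminf\|Aw_n\|>0$ by (A3). Fix $x\in C$ and put
$$p_n=x+[\langle Aw_n,w_n-x\rangle]_+\frac{Aw_n}{\|Aw_n\|^2}.$$
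By (3.4), $p_n\to x$. Since $\langle Aw_n,p_n-w_n\rangle\ge0$, pseudomonotonicity gives $\langle Ap_n,p_n-w_n\rangle\ge0$. In the limit, $\langle Ax,x-z\rangle\ge0$, and Lemma 2.1 applies. □

From now on, we write
$$t_n=1-a_n,\qquad s_n=\frac{\sigma b_n}{t_n},\qquad\varphi_n=\|x_n-x^*\|^2,\qquad e_n=y_n-x_n,\qquad h_n=u_n-s_nFu_n-x_n.$$
Then $s_n\to0$, $t_n\le t$ for large $n$, and
$$x_{n+1}=x_n+t_nh_n,\qquad e_{n+1}=\theta_{n+1}t_nh_n,\qquad\|e_n\|\le c_n.\tag{3.6}$$
The next estimate does not require the iterates to be bounded.

**Lemma 3.2.** *For each $\varepsilon>0$ there is $M>0$ such that, for all large $n$,*
$$2\langle x_n-x^*,h_n-e_n\rangle+\|h_n\|^2-\|e_n\|^2+\gamma\|h_n-e_n\|^2\le R_n,\tag{3.7}$$
*where $R_n:=s_n\big(\varepsilon-\frac\beta4\varphi_n+M\|h_n\|^2+M\|e_n\|^2\big)$.*

*Proof.* Put $U_n=\|u_n-x^*\|$ and $\rho_n=\|u_n-y_n\|$. We claim that, for some $M_1$ and all large $n$,
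$$2\langle Fx^*,x^*-u_n\rangle-\beta U_n^2\le\frac\varepsilon2+M_1\rho_n^2.\tag{3.8}$$
Otherwise, there are $n_1<n_2<\cdots$ such that (3.8) fails for $n=n_j$ and $M_1=j$. The left side is then positive, so $U_{n_j}\le2\|Fx^*\|/\beta$. It is also at most $\|Fx^*\|^2/\beta$, so $\rho_{n_j}\to0$. By Lemma 3.1(ii), $\{u_{n_j}\}$ has a weak cluster point $z\in\Gamma$. This point satisfies $2\langle Fx^*,x^*-z\rangle\ge\varepsilon/2$, contrary to (1.1).

The left side of (3.7) equals
$$\|u_n-s_nFu_n-x^*\|^2-\|y_n-x^*\|^2+\gamma\|u_n-y_n-s_nFu_n\|^2.$$
By Lemma 3.1(i), it is at most $s_nZ_n$, where
$$Z_n=-2\langle Fu_n,u_n-x^*\rangle+2\gamma\rho_n\|Fu_n\|+(1+\gamma)s_n\|Fu_n\|^2.$$
Since $\|Fu_n\|\le\|Fx^*\|+LU_n$, there is $\delta>0$ such that $2\delta\|Fu_n\|^2\le\frac\varepsilon2+\frac\beta2U_n^2$ for all $n$. Strong monotonicity, (3.8) and Young's inequality give
$$Z_n\le\frac\varepsilon2-\beta U_n^2+\Big(M_1+\frac{\gamma^2}\delta\Big)\rho_n^2+\big(\delta+(1+\gamma)s_n\big)\|Fu_n\|^2.$$
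Moreover,
$$\rho_n^2\le3\|h_n\|^2+3\|e_n\|^2+3s_n^2\|Fu_n\|^2,\qquad\varphi_n\le2U_n^2+4\|h_n\|^2+4s_n^2\|Fu_n\|^2.$$
Hence, for a suitable $M$,
$$Z_n\le\frac\varepsilon2-\frac\beta2U_n^2-\frac\beta4\varphi_n+M\|h_n\|^2+M\|e_n\|^2+(\delta+o(1))\|Fu_n\|^2.$$
The choice of $\delta$ now yields (3.7). □

We use one Lyapunov function for each of our two convergence statements. Both contain a positive part, a device used for inertial methods in [11]. Set
$$\beta_0=\frac{\beta}{4(1+k)},\qquad\nu=1+\frac{\gamma(1-\omega)}\omega,\qquad J_n=2\langle x_n-x^*,e_n\rangle+\nu\|e_n\|^2,$$
$$W_n=\varphi_n+k[J_n]_+,\qquad D_n=\|\omega h_n-e_n\|^2+\|\omega h_n-e_{n+1}\|^2.$$

**Lemma 3.3.** *Let $\theta\le\theta_*$ and $m=\frac12\min\{\gamma/\omega,\,t(1-\omega)\}$. For each $\varepsilon>0$ there is $M'>0$ such that, for all large $n$,*
$$W_{n+1}\le W_n-mt_nD_n+r_n\big(\varepsilon-\beta_0W_n+M'\|e_n\|^2\big),\tag{3.9}$$
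*where $\sigma b_n\le r_n\le\sigma b_n/(1-\omega)$.*

*Proof.* Let $\vartheta=\theta_{n+1}$ if $J_{n+1}>0$, and let $\vartheta=0$ otherwise. Expanding $W_{n+1}$ by (3.6), we obtain
$$W_{n+1}=\varphi_n+\pi_n\big(2\langle x_n-x^*,h_n\rangle+t_nq(\vartheta)\|h_n\|^2\big),\tag{3.10}$$
where
$$\pi_n=t_n(1+k\vartheta)\in[t_n,k],\qquad q(\vartheta)=2-\frac1{1+k\vartheta}+\frac{k\nu\vartheta^2}{1+k\vartheta}.$$
On $[0,\theta]$ we have $q\ge1$ and $q'\ge k/(1+k\theta)^2=t(1-\omega)$. Since $t(1-\omega)\theta\le1$,
$$\begin{aligned}tq(\theta)-t_nq(\vartheta)&\ge(t-t_n)+t(1-\omega)t_n(\theta-\vartheta)\\&\ge t(1-\omega)(\omega-t_n\vartheta)\ \ge\ t(1-\omega)(\omega-t_n\theta_{n+1})^2.\end{aligned}$$
The last step uses $0\le\omega-t_n\theta_{n+1}\le\omega-t_n\vartheta\le1$. Thus
$$t_nq(\vartheta)\|h_n\|^2\le tq(\theta)\|h_n\|^2-t(1-\omega)\|\omega h_n-e_{n+1}\|^2.\tag{3.11}$$

Next, $tq(\theta)=t(1+\omega)+\nu\omega^2$. Comparing coefficients gives, for all $h,e\in H_1$,
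$$\|h\|^2-\|e\|^2+\gamma\|h-e\|^2=\big(tq(\theta)+\Phi(\omega)\big)\|h\|^2-\nu\|e\|^2+\frac\gamma\omega\|\omega h-e\|^2.$$
As $\Phi(\omega)\ge0$, Lemma 3.2 implies
$$2\langle x_n-x^*,h_n\rangle+tq(\theta)\|h_n\|^2\le J_n-\frac\gamma\omega\|\omega h_n-e_n\|^2+R_n.\tag{3.12}$$
Combining (3.10)–(3.12) with $\varphi_n+\pi_nJ_n\le W_n$, we get
$$W_{n+1}\le W_n+\pi_n(R_n-2mD_n).$$
Finally, $\|h_n\|^2\le2(D_n+\|e_n\|^2)/\omega^2$ and $W_n\le(1+k)\varphi_n+k(1+\nu)\|e_n\|^2$. Hence, for some $M'$,
$$R_n\le s_n\big(\varepsilon-\beta_0W_n+M'\|e_n\|^2+M'D_n\big).$$
Since $M's_n\le m$ for large $n$, (3.9) follows with $r_n=\pi_ns_n$. □

**Lemma 3.4.** *Let*
$$V_n=\varphi_n+k\theta[\varphi_n-\varphi_{n-1}]_++\frac\gamma4\|x_n-x_{n-1}\|^2.$$
*For each $\varepsilon>0$ there is $M''>0$ such that, for all large $n$,*
$$V_{n+1}\le V_n+r_n(\varepsilon-\beta_0V_{n+1})+M''\|e_n\|^2,\tag{3.13}$$
*where $r_n\ge\sigma b_n$.*

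*Proof.* Here let $\pi_n=t_n(1+k\theta)$ if $\varphi_{n+1}>\varphi_n$, and $\pi_n=t_n$ otherwise. Then $t_n^2\le t_n\le\pi_n\le k$, and (3.6) gives
$$V_{n+1}\le\varphi_n+\pi_n\Big(2\langle x_n-x^*,h_n\rangle+\Big(1+\frac\gamma4\Big)\|h_n\|^2\Big).\tag{3.14}$$
By (3.7) and $\|h_n-e_n\|^2\ge\frac12\|h_n\|^2-\|e_n\|^2$,
$$V_{n+1}\le\varphi_n+\pi_n\Big(2\langle x_n-x^*,e_n\rangle+(1+\gamma)\|e_n\|^2-\frac\gamma4\|h_n\|^2+R_n\Big).$$
The inertial term satisfies
$$\begin{aligned}2\langle x_n-x^*,e_n\rangle&=\theta_n(\varphi_n-\varphi_{n-1})+\|e_n\|\,\|x_n-x_{n-1}\|\\&\le\theta[\varphi_n-\varphi_{n-1}]_++\frac\gamma{4k}\|x_n-x_{n-1}\|^2+\frac k\gamma\|e_n\|^2.\end{aligned}$$
Since $\pi_n\le k$, it follows that
$$V_{n+1}\le V_n+\pi_n\Big(\Big(1+\gamma+\frac k\gamma\Big)\|e_n\|^2-\frac\gamma4\|h_n\|^2+R_n\Big).$$
From (3.14) we also have $V_{n+1}\le(1+k)\varphi_n+k(2+\gamma/4)\|h_n\|^2$. Therefore
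$$R_n\le s_n(\varepsilon-\beta_0V_{n+1})+O(s_n)\big(\|h_n\|^2+\|e_n\|^2\big).$$
As $s_n\to0$, we obtain (3.13) with $r_n=\pi_ns_n$. □

**Theorem 3.1.** *Let Assumption 3.1 hold. Suppose that*

(i) *$\theta\le\theta_*$, with $\{c_n\}\subset(0,+\infty]$ arbitrary, or*

(ii) *condition (1.5) holds; for instance, $c_n=o(\sqrt{b_n})$ or $\sum c_n^2<\infty$.*

*Then every sequence $\{x_n\}$ generated by Algorithm 3.1 converges in norm to the solution $x^*$ of (1.1).*

*Proof.* In case (ii), Lemmas 3.4 and 2.2 give $\limsup V_n\le\varepsilon/\beta_0$ for every $\varepsilon>0$. Since $\varphi_n\le V_n$, we obtain $x_n\to x^*$.

In case (i), we must absorb the term $M'\|e_n\|^2$ in (3.9). The quantity $D_n$ controls changes in $e_n$ but not its size, so we compare $e_n$ with an averaged velocity.

Fix $\varepsilon>0$, take $M'$ from Lemma 3.3, and choose $\xi\in(0,1)$ with $8M'\theta^2\xi^2\le\varepsilon$. Define $\bar x_1=x_1$ and
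$$\bar x_{n+1}=\begin{cases}(1-\xi)\bar x_n+\xi x_n,&t_n\ge t/2,\\x_{n+1},&t_n<t/2,\end{cases}\qquad g_n=e_n-\theta\xi(x_n-\bar x_n).$$
Let $W_n^*=\max_{1\le i\le n}W_i$. The point $\bar x_n$ is a convex combination of $x_1,\dots,x_n$, so $\|x_n-\bar x_n\|^2\le4W_n^*$. Thus
$$M'\|e_n\|^2\le2M'\|g_n\|^2+\varepsilon W_n^*.\tag{3.15}$$

We claim that, for large $n$,
$$\|g_{n+1}\|^2\le(1-\xi)\|g_n\|^2+\frac{4t_n}{t\xi}D_n.\tag{3.16}$$
If $t_n\ge t/2$, then
$$g_{n+1}-(1-\xi)g_n=(1-\xi)(e_{n+1}-e_n)+\xi(e_{n+1}-\theta t_nh_n).$$
Here $\|e_{n+1}-e_n\|^2\le2D_n$. Also, $\|e_{n+1}-\theta t_nh_n\|^2\le\|e_{n+1}-\omega h_n\|^2\le D_n$, because $\theta_{n+1}t_n\le\theta t_n\le\omega$. Convexity of the squared norm gives $\|g_{n+1}\|^2\le(1-\xi)\|g_n\|^2+2D_n/\xi$, which implies (3.16).

If $t_n<t/2$, then $g_{n+1}=e_{n+1}$, $\|e_{n+1}\|\le(t_n/t)\omega\|h_n\|$ and $\omega\|h_n\|\le2\sqrt{D_n}$. So (3.16) holds in this case too.

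Put $\zeta=mt\xi/4$ and $E_n=W_n+\zeta\|g_n\|^2$. From (3.9), (3.15) and (3.16),
$$E_{n+1}\le E_n-\zeta\xi\|g_n\|^2+r_n\big(\varepsilon(1+W_n^*)-\beta_0W_n+2M'\|g_n\|^2\big).$$
For large $n$ we have $r_n(2M'+\beta_0\zeta)\le\zeta\xi$ and $\beta_0r_n\le1$. Hence
$$E_{n+1}\le(1-\beta_0r_n)E_n+r_n\varepsilon(1+W_n^*).\tag{3.17}$$

First take $\varepsilon=\beta_0/2$. Then $W_{n+1}\le E_{n+1}\le\max\{E_n,(1+W_n^*)/2\}$. So $\max\{1,E_n,W_n^*\}$ is eventually nonincreasing, and $W^*:=\sup_nW_n<\infty$.

The sequence $\{W_n\}$ does not depend on $\varepsilon$. For arbitrary $\varepsilon>0$, (3.17) and $\sum r_n=\infty$ therefore give
$$\limsup\varphi_n\le\limsup E_n\le\frac{\varepsilon(1+W^*)}{\beta_0}.$$
Letting $\varepsilon\downarrow0$ completes the proof. □

**Remark 3.1.** The way in which $u_n$ is obtained from $y_n$ enters the proof only through Lemma 3.1. Theorem 3.1 thus holds for every scheme (1.2) with these two properties. For example, let $T_n$ be resolvents of a maximal monotone operator, with parameters bounded away from zero, and let $\Gamma\ne\emptyset$ be its zero set. Then both properties hold with $\gamma=1$. For $a_n=0$, we obtain strong convergence for arbitrary $\theta_n\in[0,1/3]$ without truncation, and for every $\theta<1$ under (1.5).

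We now prove the converse. Plane rotations are a known source of instability in inertial dynamics; see Attouch and Maingé [17]. We couple a rotation to a third coordinate, so that an oscillation of size $c_n$ causes a drift of size $c_n^2$ along $\Gamma$.

**Theorem 3.2.** *Let $\alpha,\lambda,\mu,\tau_1,\sigma,a$ be as in (A6), and let $\theta_*<\theta<1/(1-a)$. There are starting points and a problem satisfying (A1)–(A5), with $H_1=H_2=C=\mathbb R^3$, $B=I$, $\kappa=1$, $A$ linear and monotone, and $S$ Lipschitz continuous, that have the following property. Run Algorithm 3.1 with $a_n=a$, $\lambda_n=\lambda$, $\theta_n=\bar\theta_n$ and any $\{b_n\}$ as in (A6).*

(i) *If $c_n\equiv+\infty$, then $\|x_n\|\to\infty$.*

(ii) *If the $c_n$ are finite, $c_{n+1}/c_n\to1$ and $b_n=O(c_n)$, then $x_n\to x^*$ if and only if (1.5) holds.*

*Proof.* **Step 1: the problem.** Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. For a small $\chi>0$, to be fixed below, put
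$$\chi_1=\frac{\gamma\chi}{2-\alpha},\qquad\chi_2=\frac{\gamma\chi}{2-\lambda},\qquad\Lambda=\frac{\mathrm i\chi_2}{1+\mathrm i\chi_2}+\chi^3,\qquad\delta=\operatorname{Re}\Lambda-|\Lambda|^2.$$
Then $\delta=\chi^3+O(\chi^5)>0$. Define
$$f(z,\ell)=\tfrac12\Big(\sqrt{\ell^2+4\delta|z|^2}-\ell\Big),$$
so that $f\ge0$ and $f\cdot(f+\ell)=\delta|z|^2$. With a small $\beta>0$, also to be fixed below, let
$$A(z,\ell)=(\mathrm i\chi_1z/\tau_1,0),\qquad S(z,\ell)=\big(z-\Lambda z,\ \ell+f(z,\ell)\big),\qquad F(z,\ell)=\beta(z,\ell-1).$$
The operator $A$ is linear and skew-symmetric. The mapping $S$ is Lipschitz continuous, and $Fix(S)=\{0\}\times[0,\infty)$. For $x=(z,\ell)$ and $p=(0,\ell')\in Fix(S)$,
$$\langle x-p,x-Sx\rangle-\|x-Sx\|^2=\delta|z|^2-f(x)(\ell-\ell')-f(x)^2=f(x)\ell'\ge0.$$
Thus (A1)–(A5) hold, $\Gamma=Fix(S)$ and $x^*=(0,1)$. We start from $x_0=x_1=(1,1)$.

Write $x_n=(z_n,\ell_n)$ and $y_n=(y_n',y_n'')$. If $\chi_1\le\mu$, then $\tau_n=\tau_1$ for all $n$, and $\eta_n=1/(1+\chi_1^2)$ whenever $y_n'\ne0$. Hence
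$$v_n=(T_0y_n',\,y_n''),\qquad u_n=\big(Ty_n',\ y_n''+\lambda f(v_n)\big),$$
where $T_0=1-\alpha\mathrm i\chi_1/(1+\mathrm i\chi_1)$ and $T=T_0(1-\lambda\Lambda)$. By Taylor expansion and (3.1),
$$\begin{aligned}\log T&=-\mathrm i(\alpha\chi_1+\lambda\chi_2)-\tfrac12\big(\alpha(2-\alpha)\chi_1^2+\lambda(2-\lambda)\chi_2^2\big)+O(\chi^3)\\&=-\mathrm i\chi-\tfrac\gamma2\chi^2+O(\chi^3).\end{aligned}\tag{3.18}$$
In particular, $|T|\le1$ for small $\chi$.

**Step 2: growth of the first component.** The ratios $\varrho_n=z_n/z_{n-1}$ satisfy $\varrho_1=1$ and $\varrho_{n+1}=G_n(\varrho_n)$, where
$$G_n(\varrho)=a+(t-\sigma\beta b_n)T\big(1+\theta_n(1-1/\varrho)\big).$$
Let also $G(\varrho)=a+tT(1+\theta(1-1/\varrho))$. Choose $\varepsilon_0\in(0,1/2)$ such that
$$\omega_1:=\frac\omega{(1-\varepsilon_0)^2}<1,\qquad\frac{\theta\varepsilon_0}{1-\varepsilon_0}\le\frac12.$$
On the disc $\mathcal D=\{|\varrho-1|\le\varepsilon_0\}$ we have $\theta|1-1/\varrho|\le1/2$ and
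$$|G_n(\varrho)-1|\le\omega_1\varepsilon_0+\tfrac32(|T-1|+\sigma\beta).$$
The same bound holds for $G$. For small $\chi$ and $\beta$, all these maps therefore send $\mathcal D$ into itself. Consequently $z_n\ne0$, $\varrho_n\in\mathcal D$, and
$$|z_{n+1}|\ge(1-\varepsilon_0)|z_n|,\qquad\theta|z_n-z_{n-1}|\le\tfrac12|z_n|.\tag{3.19}$$

The map $G$ is an $\omega_1$-contraction of $\mathcal D$. Its fixed point $\varrho_*$ satisfies $|\varrho_*-1|\le|G(1)-1|/(1-\omega_1)=O(\chi)$. Write $\varrho_*=\exp\psi$ with $\psi=O(\chi)$. The equation $G(\varrho_*)=\varrho_*$ gives
$$\begin{aligned}\log T&=\log\Big(1+\frac{\exp\psi-1}t\Big)-\log\big(1+\theta(1-\exp(-\psi))\big)\\&=\frac\psi k+\frac{(1+\omega)(\omega-a)}{2t^2}\psi^2+O(\chi^3).\end{aligned}$$
Comparison with (3.18) yields first $\psi=-\mathrm ik\chi+O(\chi^2)$, and then
$$\operatorname{Re}\psi=-\frac{k\,\Phi(\omega)}{2(1-\omega)^2}\chi^2+O(\chi^3).$$
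Since $\theta>\theta_*$, we have $\Phi(\omega)<0$. Fix $\chi$ so small that $|\varrho_*|=1+3\varepsilon_1$ with $\varepsilon_1>0$.

Now fix $\beta$ so small that also $\frac32\sigma\beta\le(1-\omega_1)\varepsilon_1$, and choose an integer $N_0\ge1$ with $2\varepsilon_0\omega_1^{N_0}\le\varepsilon_1$. None of these choices depends on $\{b_n\}$ or $\{c_n\}$. Whenever $\theta_n=\theta$,
$$|\varrho_{n+1}-\varrho_*|\le\omega_1|\varrho_n-\varrho_*|+\tfrac32\sigma\beta.$$
After $N_0$ consecutive steps of this kind, the distance to $\varrho_*$ is at most $2\varepsilon_1$. Thus, for $n\ge N_0$,
$$\theta_i=\theta\ \text{ for }n-N_0<i\le n\quad\Longrightarrow\quad|z_{n+1}|\ge(1+\varepsilon_1)|z_n|.\tag{3.20}$$
This proves (i).

**Step 3: the size of the oscillation.** In (ii), sufficiency follows from Theorem 3.1. Conversely, suppose that $x_n\to x^*$. Then $y_n,v_n,u_n\to x^*$. The increments $\Delta_n=\ell_n-\ell_{n-1}$ satisfy
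$$\Delta_{n+1}=t\theta_n\Delta_n+t\lambda f(v_n)+o(b_n).\tag{3.21}$$
By (3.19), $\frac12|z_n|\le|y_n'|\le\frac32|z_n|$. Moreover, $f(v_n)(f(v_n)+y_n'')=\delta|T_0y_n'|^2$ and $f(v_n)+y_n''\to1$. Hence there are $m_1,m_2>0$ such that, for large $n$,
$$m_1|z_n|^2\le t\lambda f(v_n)\le m_2|z_n|^2.\tag{3.22}$$

Put $X_n=|z_n|+c_n$. For large $n$, $X_{n+1}\ge(1-\varepsilon_0)X_n$. Since $z_n\to0$ and $b_n=O(c_n)$, (3.21) and (3.22) give
$$\frac{|\Delta_{n+1}|}{X_{n+1}}\le\omega_1\frac{|\Delta_n|}{X_n}+o(1).$$
Thus $\Delta_n=o(X_n)$. If $\theta_n<\theta$, then (3.19) gives
$$c_n<\theta\|x_n-x_{n-1}\|\le\tfrac12|z_n|+o(|z_n|+c_n).$$
Therefore $Y_n:=|z_n|/c_n\ge1$ at every large index with $\theta_n<\theta$.

For large $n$ we always have $Y_{n+1}\ge Y_n/2$. If the premise of (3.20) holds, then $Y_{n+1}\ge Y_n$. If it fails, then $Y_i\ge1$ for some $i\in(n-N_0,n]$, so $Y_{n+1}\ge2^{-N_0}$. In both cases, $Y_{n+1}\ge\min\{Y_n,2^{-N_0}\}$. Hence $\liminf Y_n>0$, and there is $m_3>0$ such that $t\lambda f(v_n)\ge m_3c_n^2$ for large $n$.

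**Step 4: the drift.** Let $\varepsilon>0$. By (3.21), for large $n$,
$$\Delta_{n+1}\ge-\omega[\Delta_n]_-+m_3c_n^2-\varepsilon b_n.\tag{3.23}$$
In particular, $[\Delta_{n+1}]_-\le\omega[\Delta_n]_-+\varepsilon b_n$. For large $j$ and all $n\ge j$, this gives
$$(1-\omega)\sum_{i=j}^n[\Delta_i]_-\le|\Delta_j|+\varepsilon\sum_{i=j}^nb_i.$$
Summing (3.23), we conclude that
$$m_3\sum_{i=j}^nc_i^2\le|\ell_{n+1}-\ell_j|+\frac1{1-\omega}\Big(|\Delta_j|+\varepsilon\sum_{i=j}^nb_i\Big).$$
Since $\{\ell_n\}$ converges and $\varepsilon$ is arbitrary, (1.5) holds. □

**Corollary 3.1.** *Fix the constants in (A6), and let $a_n=a$, $\lambda_n=\lambda/(\kappa\|B\|^2)$, $\theta_n=\bar\theta_n$, $b_n=(n+1)^{-p}$ and $c_n=c\,n^{-r}$, where $0<p\le1$, $c>0$ and $r\ge0$. Then Algorithm 3.1 converges strongly to $x^*$ for all problems satisfying (A1)–(A5) and all starting points if and only if*
$$\theta\le\theta_*\qquad\text{or}\qquad r>p/2.$$

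*Proof.* Sufficiency follows from Theorem 3.1. If $r\le p/2$, then $c_n^2\ge c^2b_n$, so (1.5) fails. Also, $c_{n+1}/c_n\to1$ and $b_n=O(c_n)$. When $\theta>\theta_*$, Theorem 3.2(ii) therefore applies. □

For these sequences, the rule (1.3) requires $r>p$, however small $\theta$ is.

## 4. Examples

**Example 4.1.** The experiments in [2] use $\alpha=1.1$, $\lambda=1$, $b_n=1/(n+1)$ and $a_n=\frac12-b_n$, together with $\theta=0.3$ and $c_n=b_n/n^{0.01}$. Here $\gamma=9/20$, and (3.2) gives $\theta_*=1.113\ldots$ at $a=1/2$. Since $a_n\to1/2$ and $\theta_*$ is continuous in $a$, Theorem 3.1(i) permits arbitrary $\theta_n\in[0,1.1]$ without truncation. This includes $\theta_n\equiv1$ and $\theta_n=(n-1)/(n+2)$.

More generally, $\theta_*>1$ whenever $a\ge1/2$, for all $\alpha$ and $\lambda$. For smaller $a$, the threshold can lie inside the range $[0,1)$ considered in [2]. If $\alpha=\lambda=1$, then $\theta_*=0.514\ldots$ for $a=1/4$, and $\theta_*=\sqrt5-2$ for $a=0$.

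**Example 4.2.** The condition $b_n/(1-a_n)\to0$ cannot simply be deleted. Let $H_1=H_2=C=\mathbb R$, $A=0$, $B=I$, $S=0$, $\kappa=1$ and $Fx=x-1$. Then $\Gamma=\{0\}$. Take $\lambda_n=1$, $\sigma=1/2$, $b_n=1/(n+3)$ and $a_n=1-2b_n$. These weights lie in $[1/2,1-b_n)$, as permitted by the printed assumptions of [2]. For any inertial coefficients, $u_n=0$ and
$$x_{n+1}-\tfrac14=(1-2b_n)\big(x_n-\tfrac14\big).$$
Hence $x_n\to1/4\notin\Gamma$.

## 5. Conclusion

Under Assumption 3.1, the method of [2] needs no truncation for inertial coefficients up to and including $\theta_*$. For $\theta_*<\theta<1/(1-a)$, truncation is needed in general, but the level $o(b_n)$ can be raised to $o(\sqrt{b_n})$. Both the threshold and the square root are sharp. In the latter range, (1.5) is the exact condition among truncation levels with $c_{n+1}/c_n\to1$ and $b_n=O(c_n)$. The assumptions on the operators are unchanged, and we make no claim about rates of convergence.
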